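# Multi-pass Bayesian estimation on a likelihood ridge: a critical dimension for variance collapse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-pass Bayesian estimation (MBE) applies Bayes' rule repeatedly to one dataset and refits a parametric distribution after each pass. We ask how fast this destroys the uncertainty about parameters that the data cannot identify, that is, along a ridge of maximum likelihood estimates. We study Gaussian refitting with exact moments, started from a sufficiently narrow prior centred near a nondegenerate ridge. With a full covariance matrix, the variance along a curved one-dimensional ridge after $j$ passes is asymptotic to $j^{-1/2}$ times an explicit constant. On a convex paraboloid ridge of dimension $k$ with Gaussian noise, its order is $(\log j/j)^{1/2}$ for $k=2$ and $j^{-2/(k+2)}$ for $k\ge3$. On a saddle-shaped paraboloid with $p\ge3$ positive principal curvatures, the exponents $2/(p+2)$ and $p/(p+2)$ occur together for an open set of priors. With a product of univariate Gaussians, the order is $1/j$, as in an identifiable model, provided that the observed information has a positive diagonal.

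**Keywords** Multi-pass Bayesian estimation · Moment matching · Data cloning · Identifiability

## 1 Introduction

Many models determine only certain combinations of their parameters. A fishery abundance index, for example, informs us about the product of catchability and biomass. The maximum likelihood estimates (MLEs) of such a model can form a ridge. If the same data are used again and again in exact Bayesian updates, the posterior concentrates on the ridge but stays spread along it (Hwang 1980). Data cloning (Lele et al 2007) turns this into a diagnostic: the posterior variance from $j$ clones decays like $1/j$ for regular estimable parameters and does not vanish for inestimable ones (Lele et al 2010; Campbell and Lele 2014).

The MBE method of Lei et al (2023) replaces the exact update by a cheaper one, which refits a distribution by moment matching after each pass. Their convergence theorem concerns the exact update and assumes a negative definite Hessian at the MLEs, which excludes ridges. This leaves a natural question. *What happens to the variance along a ridge under moment matching?*

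We show that, for narrow priors near the ridge, the variance can collapse although the data carry no information along the ridge. For the full-covariance update the rate is set by the geometry of the ridge. Theorem 1 gives the rate $j^{-1/2}$, with its constant, for every nondegenerate curved one-dimensional ridge. Theorem 2 shows that this rate does not persist in higher dimensions. On convex paraboloids, dimension two is critical, and above it the exponent is $2/(k+2)$.

The closest earlier analysis is that of Carrillo et al (2022). The full-covariance update is the memoryless, optimization-mode case of their mean-field consensus-based sampler, and they obtain covariance collapse at rate $1/j$ for strongly convex potentials with bounded Hessian. Andrieu et al (2024) and Wang et al (2026) analyse Gaussian refitting with a prescribed covariance. Kimura and Akimoto (2026) treat a rank-based update with adaptive covariance on strongly convex quadratics. It is also known that Gaussian filters can gain spurious information in unobservable directions (Huang et al 2010). We know of no earlier rates for moment matching on a curved ridge. Our proofs borrow the differential equation method for recursions (Benaïm 1999) and the use of a Lyapunov function in self-similar variables (Giga and Kohn 1985).

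Section 2 sets up the problem, Sect. 3 states and proves the results, Sect. 4 gives examples, and Sect. 5 discusses the limitations.

## 2 Moment matching on a ridge

### 2.1 The update operators

Let $\ell$ be a bounded measurable likelihood on $\mathbb R^d$. Given $\mathcal N(m_j,\Sigma_j)$, form the posterior proportional to $\mathcal N(m_j,\Sigma_j)\,\ell$, and let $m_{j+1}$ be its mean. The *full update* takes $\Sigma_{j+1}$ to be the posterior covariance. The *product update*, which is the default in MBE, keeps only its diagonal. All moments are computed exactly.

### 2.2 Ridges and priors

We say that $\ell$ has a *nondegenerate ridge of dimension $k$* at $\theta^\circ$ if, near $\theta^\circ$,

$$\ell=(\sup\ell)\,e^{-f},\qquad f=\tfrac12|\Psi|^2,$$

where $\Psi$ is a $C^3$ map into $\mathbb R^{d-k}$, $\Psi(\theta^\circ)=0$, and $D\Psi(\theta^\circ)$ is onto. By the Morse–Bott lemma, this covers every smooth likelihood with a manifold of maximizers whose Hessian is nonsingular in the normal directions. The ridge is $\{\Psi=0\}$, and the observed information on it is $H=D\Psi^\top D\Psi$. We normalize $\sup\ell=1$.

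Fix $V\succ0$. A statement holds *for narrow priors* if it holds for all priors $\mathcal N(m_0,\varepsilon^2V)$ with $|m_0-\theta^\circ|\le\varepsilon^2$ and $\varepsilon$ below a threshold depending on $\ell$, $\theta^\circ$ and $V$.

A superscript $+$ denotes the value at the next pass. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $j$, nor on $\varepsilon$.

## 3 Theoretical analysis

### 3.1 The product update

**Proposition 1** *Suppose that $\ell$ has a nondegenerate ridge at $\theta^\circ$, that $H_{ii}(\theta^\circ)>0$ for all $i$, and that $V$ is diagonal. For narrow priors, the means of the product update converge to a point $m_\infty$ of the ridge, and $j(\Sigma_j)_{ii}\to1/H_{ii}(m_\infty)$.*

*Proof* Put $t=j+\varepsilon^{-2}$. While $m$ is near $\theta^\circ$ and $\Sigma\asymp I/t$, a second-order Taylor expansion of $\ell$ at $m$ gives

$$m^+=m-\Sigma\nabla f(m)+O(t^{-2}),\qquad 1/\Sigma^+_{ii}=1/\Sigma_{ii}+\partial_i^2f(m)+O(t^{-1/2}).$$

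The second relation preserves $\Sigma\asymp I/t$. The first gives $\Psi(m^+)=(I-D\Psi\,\Sigma D\Psi^\top)\Psi(m)+O(t^{-2})$. Thus $|\Psi(m^+)|\le(1-c/t)|\Psi(m)|+O(t^{-2})$ for some $c\in(0,1)$, and so $|\Psi(m)|\lesssim\varepsilon^2(\varepsilon^2t)^{-c}$.

The path of the mean therefore has total length $O(\varepsilon^2)$. Hence it stays near $\theta^\circ$ and converges to the ridge, and the second relation gives the variances. □

### 3.2 One-dimensional ridges

**Theorem 1** *Suppose that $\ell$ has a nondegenerate one-dimensional ridge whose curvature at $\theta^\circ$ is not zero. For narrow priors, the means of the full update converge to a point $m_\infty$ of the ridge, and*

$$\sqrt j\,\Sigma_j\to\frac{TT^\top}{\sqrt{\mathbf n^\top H\mathbf n}},$$

*where $T$, $\mathbf n$ and $H$ are the unit tangent, the curvature vector and the observed information at $m_\infty$.*

*Proof* Use orthogonal coordinates $\theta=(x,y)$ with the $x$-axis tangent to the ridge at $\theta^\circ$. For $m$ near $\theta^\circ$, let $T(m)$ be the vector in $\ker D\Psi(m)$ with $x$-component 1, and put $\beta(m)=-D^2\Psi(m)[T(m),T(m)]$. The curvature assumption gives $\beta\neq0$ near $\theta^\circ$.

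Let $s$ be the current variance of $x$. Let $\zeta$ be the standardized $x$, and $\eta$ the standardized residual of $y$ given $x$. Define

$$\mu=\Psi(m),\qquad \nu\zeta+\Gamma\eta=D\Psi(m)(\theta-m),\qquad \kappa=s\beta(m),\qquad \omega=\mu-\kappa/2 .$$

With $t=j+\varepsilon^{-2}$, introduce the rescaled variables

$$Q=t\Gamma\Gamma^\top,\quad \rho=\sqrt t\,\nu,\quad c=\sqrt t\,\omega,\quad \alpha=\sqrt t\,|\kappa|,\quad u=\kappa/|\kappa|.$$

*Step 1: one pass.* Assume that these variables are bounded and that $m$ is near $\theta^\circ$. Write $\xi=(\zeta,\eta)$. Then $s\lesssim t^{-1/2}$ and

$$\theta-m=\sqrt s\,T(m)\zeta+O(t^{-1/2}|\xi|).\tag{1}$$

Near $\theta^\circ$ we thus have $\Psi=\varphi+R$, where $\varphi=\mu+\nu\zeta+\Gamma\eta-\frac12\kappa\zeta^2$ and $|R|+|\nabla_\xi R|\lesssim t^{-3/4}(|\xi|+|\xi|^3)$. Away from $\theta^\circ$ the Gaussian mass is smaller than any power of $1/t$.

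Expand $\ell=1-\frac12|\varphi|^2+\cdots$ and integrate by parts. Up to $O(t^{-5/4})$, the posterior mean $b$ and covariance $S$ of $\xi$ are $-\mathbb E\nabla\frac12|\varphi|^2$ and $I-\mathbb E\nabla^2\frac12|\varphi|^2$, with expectations under the standard Gaussian. That is,

$$b_\zeta=(\kappa-\omega)\cdot\nu,\quad b_\eta=-\Gamma^\top\omega,\quad S_{\zeta\zeta}=1-h,\quad S_{\eta\zeta}=-\Gamma^\top\nu,\quad S_{\eta\eta}=I-\Gamma^\top\Gamma,$$

where $h=|\nu|^2+|\kappa|^2-\omega\cdot\kappa$. In particular $|m^+-m|\lesssim t^{-5/4}$, so the mean moves by $O(\varepsilon^{1/2})$ in total. Standardizing again gives

$$\begin{aligned}
\kappa^+&=(1-h)\kappa+O(|\kappa|t^{-5/4}),\\
\omega^+&=\omega+b_\zeta\nu-\Gamma\Gamma^\top\omega+\tfrac12h\kappa+O(t^{-7/4}),\\
\nu^+&=\nu-\tfrac12h\nu-b_\zeta\kappa-\Gamma\Gamma^\top\nu+O(t^{-7/4}),\\
(\Gamma\Gamma^\top)^+&=\Gamma\Gamma^\top-(\Gamma\Gamma^\top)^2+O(t^{-9/4}).
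\end{aligned}$$

Put $\hat h=|\rho|^2+\alpha^2-\alpha c\cdot u$ and $\hat b=(\alpha u-c)\cdot\rho$. One pass is then an Euler step of size $1/t$ for

$$\begin{aligned}
\dot Q&=Q-Q^2, & \dot\rho&=(\tfrac12-Q-\tfrac12\hat h)\rho-\alpha\hat bu,\\
\dot c&=(\tfrac12-Q)c+\hat b\rho+\tfrac12\hat h\alpha u, & \dot\alpha&=\alpha(\tfrac12-\hat h),\qquad \dot u=0.
\end{aligned}\tag{2}$$

The error of the step is $O(t^{-5/4})$, and it is $O(\alpha t^{-5/4})$ in the $\alpha$ component.

*Step 2: an invariant region.* Write $z=c\cdot u$ and $c_\perp=c-zu$. For a small fixed $\delta$, consider the region

$$\alpha\le\tfrac75,\quad |z|\le1,\quad |c_\perp|\le\delta,\quad |\rho|\le\delta,\quad \|Q-I\|_F\le\delta^2 .$$

In this region,

$$\dot\alpha=\alpha\big(\tfrac12-\alpha(\alpha-z)\big)-\alpha|\rho|^2,\qquad \dot z=-\tfrac12z+\tfrac12\alpha^2(\alpha-z)+O(|\rho|^2+\|Q-I\|),\tag{3}$$

and $\dot c_\perp=-\frac12c_\perp+O(|\rho|^2+\|Q-I\|)$. Since $\alpha(\alpha-z)\ge-\frac14$, we also have

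$$\rho\cdot\dot\rho=-\tfrac12|\rho|^2-\alpha(\alpha-z)\big(\tfrac12|\rho|^2+(u\cdot\rho)^2\big)+O(\delta)|\rho|^2\le-\big(\tfrac18-O(\delta)\big)|\rho|^2 .$$

The vector field therefore points strictly inward on each of the faces listed. For the first two, use $\frac75\cdot\frac25>\frac12$ and $(\frac75)^2\cdot\frac25<1$. So the region is invariant for the recursion when $\varepsilon$ is small.

Initially $Q\asymp I$, the vectors $\rho$ and $c$ are bounded, and $\alpha\asymp\varepsilon$. When $\alpha=0$, system (2) drives $(Q,\rho,c)$ to $(I,0,0)$, uniformly for such initial data. By Euler approximation on a bounded interval of $\log t$, during which $\alpha=O(\varepsilon)$, the recursion enters the region.

*Step 3: the limit.* The estimates of Step 2 give in turn $Q\to I$, $\rho\to0$ and $c_\perp\to0$. Also $\liminf\alpha>0$, because $\alpha$ increases whenever $\alpha\le\frac14$.

The function $U=z^2-z\alpha+\frac34\alpha^2-\log\alpha$ is strictly convex, with its minimum at $(\alpha,z)=(1,\frac12)$. By (3),

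$$t\,(U^+-U)=-\tfrac14(2z-\alpha)^2-2\big(\alpha(\alpha-z)-\tfrac12\big)^2+o(1).$$

The main term vanishes only at that minimum, and $\sum1/t=\infty$. Hence $\alpha\to1$.

Thus $\mu\to0$ and $\sqrt j\,s\to1/|\beta(m_\infty)|$. By (1), $\sqrt j\,\Sigma_j\to TT^\top/|D^2\Psi[T,T]|$. This expression does not depend on the length of $T$. For unit $T$, differentiating $\Psi=0$ twice along the ridge gives $D^2\Psi[T,T]=-D\Psi\,\mathbf n$, which proves the formula. □

### 3.3 Paraboloid ridges

We now take $\theta=(x,y)\in\mathbb R^k\times\mathbb R$ and

$$\ell=e^{-\psi^2/2},\qquad \psi=y-\tfrac12x^\top Bx,\tag{4}$$

with $B$ symmetric and nonsingular. Let $C_j$ be the covariance of $x$ after $j$ full updates.

**Theorem 2** *Consider the full update for the likelihood (4).*

(a) *Let $B\succ0$, $k\ge2$, and let $\theta^\circ$ be any point of the ridge. For narrow priors, the iterates converge to a point mass on the ridge, and*

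$$C_j\sim\frac12\sqrt{\frac{\log j}{j}}\;B^{-1}\quad(k=2),\qquad C_j\sim c\,j^{-2/(k+2)}B^{-1}\quad(k\ge3),$$

*where $c>0$ depends on the prior.*

(b) *Let $B$ have $p\ge3$ positive and $q\ge1$ negative eigenvalues. There is a nonempty open set of Gaussian priors for which the positive and the negative eigenvalues of $BC_j$ are asymptotic to*

$$c\,j^{-2/(p+2)}\qquad\text{and}\qquad-\frac{p}{(p+2)\,c}\;j^{-p/(p+2)}$$

*respectively, where $c>0$ depends on the prior.*

Informally, the exponent arises as follows. Take $B=I$ and suppose that the mean sits at height $\mu$ above the vertex. The variance of each coordinate of $x$ then adjusts towards $2\mu/(k+2)$, and the average of $\psi$ takes the same value. The variance of $y$ is about $1/j$, so each pass reduces $\mu$ by the fraction $2/((k+2)j)$. The adjustment of the variance has rate of order $\mu^2$, and this dominates $1/j$ precisely when $k>2$.

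For the proof, let $\zeta$ be the standardized $x$, let $\sigma^2$ be the conditional variance of $y$ given $x$, and let $\eta$ be the standardized residual. Then

$$\psi=\sigma\eta+\chi(\zeta),\qquad \chi=\mu+\nu\cdot\zeta-\tfrac12\zeta^\top K\zeta,\qquad \mu=\psi(m).$$

The eigenvalues $\kappa_i$ of $K$ are those of $BC_j$, and we rotate $\zeta$ to make $K$ diagonal. In this subsection we put

$$\omega=\mu-\tfrac12\operatorname{tr}K,\qquad t=1+\sigma^{-2},\qquad r=1/t,\qquad a=|\omega|+\|K\|+|\nu|^2 .$$

**Lemma 1** *If $a$ is small and $t\ge2$, there is a diagonal matrix $D$ such that, with a suitable choice of the new $\zeta$ and labelling of the eigenvalues,*

$$D_i=1-\kappa_i(\kappa_i-\omega)+O\big(|\kappa_i|a(a^2+r)\big),\tag{5}$$

$$K^+=KD+O(a|\nu|^2),\qquad \kappa_i^+=\kappa_iD_i\big(1+O(|\nu|^2)\big),\tag{6}$$

$$t+1-O(a^2)\le t^+\le t+1,\qquad \mu^+=\mu-r\omega+O(ra^3+a|\nu|^2),\tag{7}$$

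$$\nu^+=(1-r)D^{3/2}\nu+O(|\nu|^3+ra^2|\nu|),\qquad |\nu^+|\le(1-r+O(a^2))|\nu| .\tag{8}$$

*The posterior mean of $\zeta$ is $O(a|\nu|)$.*

*Proof* Integrating out $\eta$ shows that the posterior $\pi$ of $\zeta$ is proportional to $\mathcal N(0,I)e^{-(1-r)\chi^2/2}$. Given $\zeta$, the posterior of $\sigma\eta$ is $\mathcal N(-r\chi,r)$. Let $L$ be the projection of $\chi$ onto the affine functions in $L^2(\pi)$. Moment matching replaces the conditional law by a linear regression, so that exactly

$$\chi^+=\chi-rL,\qquad(\sigma^+)^2=r+r^2\,\mathbb E_\pi(\chi-L)^2 .$$

Since $\mathbb E_\pi(\chi-L)^2\lesssim\|K\|^2$, the bounds on $t^+$ follow.

The mean $b$, the covariance $S$ and the third central moments of $\pi$ are smooth in $(\omega,\nu,K,r)$. The covariance is even in $\nu$ and the other two are odd. The third moments also vanish when $K=0$, so they are $O(a|\nu|)$.

Let $\mathbb E_0$ denote the posterior expectation at $\nu=0$, and let $D$ be the value of $S$ there. It is diagonal by symmetry. Integration by parts and differentiation in $\nu$ give, respectively,

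$$D_i=1+(1-r)\kappa_i\,\mathbb E_0[\chi\zeta_i^2],\qquad b_i=-(1-r)\,\mathbb E_0[\chi\zeta_i^2]\,\nu_i+O(|\nu|^3).$$

As $\mathbb E_0[\chi\zeta_i^2]=\omega-\kappa_i+O(a^3)$, we obtain (5) and $b=O(a|\nu|)$. Comparing the two formulas also gives

$$\nu-Kb=D\nu+O(|\nu|^3).\tag{9}$$

Take $\zeta^+=S^{-1/2}(\zeta-b)$. Then $K^+=S^{1/2}KS^{1/2}$, where $S=D+O(|\nu|^2)$. Ostrowski's theorem says that congruence by a nonsingular matrix multiplies each ordered eigenvalue by a factor between its extreme squared singular values (Horn and Johnson 2013, Theorem 4.5.9). Applied to $D^{-1/2}S^{1/2}$, it gives (6).

Next, $\mu^+=\chi(b)-r\mathbb E_\pi\chi$. Here $\chi(b)=\mu+O(a|\nu|^2)$ and $\mathbb E_\pi\chi=\chi(b)-\frac12\operatorname{tr}K^+=\omega+O(a^3+a|\nu|^2)$, which gives (7).

Finally, the bound on the third moments gives

$$\nu^+=(1-r)S^{1/2}(\nu-Kb)+O(ra^2|\nu|).$$

With (9), this is the first part of (8). Expanding the weight gives $S=I-(1-r)\nu\nu^\top+O(a^2)$, so $\|S\|\le1+O(a^2)$, and the second part follows. □

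It matters that the same matrix $D$ appears in (6) and (8). For $k\ge6$ the error in (5) is not summable over the passes, but it cancels in the weighted norm of $\nu$ that we now define.

Let $\kappa_1,\dots,\kappa_p$ be the positive eigenvalues, $q=k-p$ and $\gamma=2/(p+2)$. Fix a Lipschitz function $\Phi:\mathbb R\to[\frac18,8]$ with $\Phi(v)=v^{-3}$ on $[\frac12,2]$ and $\Phi(v)=1$ for $v\le0$. When $\mu>0$, set

$$w=\gamma\mu,\quad A=tw^2,\quad \delta_i=\frac{\kappa_i}{w}-1\ \ (i\le p),\quad z_l=tw|\kappa_l|\ \ (l>p),\quad W=\nu^\top\Phi(K/w)\nu .$$

We write $\mathbf 1$ for the all-ones vector in $\mathbb R^p$ and $G=I+\frac12\mathbf 1\mathbf 1^\top$.

**Lemma 2** *Let $p\ge3$, or $(p,q)=(2,0)$. There are positive constants $\delta_0,w_0,A_0$ with the following property. Suppose that at some pass*

$$0<w<w_0,\quad A>A_0,\quad |\delta|<\delta_0,\quad z_l<2,\quad W<t^{-5/4},\tag{10}$$

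*and, if $p=2$, that also*

$$A<t^{1/9},\qquad |A\delta-\tfrac14\mathbf 1|<\tfrac1{16}.\tag{11}$$

*Then $\delta\to0$, $t\sim j$, and $t|\nu|$ is bounded. If $p\ge3$, then $w\sim cj^{-\gamma}$ for some $c>0$ and $z_l\to1-\gamma$. If $p=2$, then $w\sim\frac12\sqrt{\log j/j}$.*

*Proof* We choose $\delta_0$ small, and then $A_0$ large and $w_0$ small. Under (10) we have $a\lesssim w$, $r=w^2/A$ and $|\nu|^2\asymp W$. By the definitions,

$$\omega/w=1-\tfrac12\mathbf 1^\top\delta+O(q/A),\qquad(\kappa_i-\omega)/w=(G\delta)_i+O(q/A)\quad(i\le p).$$

Put $\iota=w^2+t^{-1/4}$. Substituting in (5)–(7) gives

$$w^+/w=1-\frac\gamma t\Big(1-\tfrac12\mathbf 1^\top\delta+O(q/A+\iota)\Big),\tag{12}$$

$$A^+/A=1+\frac1t\Big(1-2\gamma+\gamma\mathbf 1^\top\delta+O(q/A+\iota)\Big),\tag{13}$$

$$z_l^+/z_l=1+\frac1t\Big(1-\gamma-z_l+O(|\delta|+1/A+\iota)\Big),\tag{14}$$

$$\delta^+=\delta-w^2G\delta+\frac\gamma t\mathbf 1+O\Big(w^2|\delta|^2+\frac{|\delta|+q}{t}+w^4+|\nu|^2\Big).\tag{15}$$

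By (12), $w$ stays positive and decreases. By (14), the bound $z_l<2$ persists. Since $G\succeq I$, (15) gives

$$|\delta^+|\le(1-\tfrac12w^2)|\delta|+O\big(w^2(1/A+w^2)\big),\tag{16}$$

so $|\delta|<\delta_0$ persists.

A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm, as one sees by expanding in the two eigenbases. Hence (6) and (8) give

$$W^+=(1-r)^2\sum_{i=1}^kD_i^3\,\Phi(\kappa_iD_i/w^+)\,\nu_i^2+O(|\nu|^2+rw^2)\,W .$$

For $i\le p$, the coefficient of $\nu_i^2$ in the sum is $(w^+/\kappa_i)^3\le\Phi(\kappa_i/w)$. For $i>p$ it is $D_i^3$, which is at most 1 by (5). Therefore

$$W^+\le\big(1-2/t+O(t^{-5/4}+w^2/t)\big)W,\tag{17}$$

and $W<t^{-5/4}$ persists.

*The case $p\ge3$.* Here $1-2\gamma\ge\frac15$, so $A$ increases by (13), and (10) holds at all later passes. By (12) and (13), $1/A+w^2=O(t^{-\lambda})$ for some $\lambda\in(0,\frac14)$. Multiplying (16) by $(t^+)^\lambda$ and using $w^2>A_0/t$ shows that $|\delta|=O(t^{-\lambda})$.

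The increments of $\log(wt^\gamma)$ are then $O(t^{-1-\lambda})$, so $wt^\gamma$ has a positive limit. The logistic recursion (14) gives $z_l\to1-\gamma$.

*The case $p=2$.* Here $\gamma=\frac12$. Put $X=A\delta$. Under (11), equations (13) and (15) become

$$A^+=A+\frac1t\Big(\tfrac12\mathbf 1^\top X+O(1/A)\Big),\qquad X^+=X-w^2\Big(G(X-\tfrac14\mathbf 1)+O(1/A)\Big).$$

Thus $A^+-A$ lies between $1/(8t)$ and $1/(2t)$, and both (10) and (11) persist. It follows that $A\to\infty$, then that $X\to\frac14\mathbf 1$, and finally that $A\sim\frac14\log t$.

In both cases $w\to0$, so $t\sim j$ by (7). Also $\sum w^2/t<\infty$, so $t^2W$ is bounded by (17). □

*Proof of Theorem 2* Every choice of $\sigma>0$, $\mu$, $\nu$, and $K$ congruent to $B$ is realized by a Gaussian. The conditions (10) therefore define a nonempty open set of priors, and Lemma 2 gives (b).

For (a), we show that narrow priors lead to (10), and to (11) when $k=2$. Initially

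$$t\asymp\varepsilon^{-2},\qquad|\nu|\lesssim\varepsilon,\qquad\kappa_i\asymp\varepsilon^2,\qquad|\mu|\lesssim\varepsilon^2 .$$

*First stage.* Consider the passes during which $a$ is small and the running sum of $a^2$ is at most 1. Since $1-r\le t/t^+$, (8) gives $|\nu|\lesssim1/(\varepsilon t)$, and hence $\sum|\nu|^2\lesssim1$. Then (5) and (6) give $\kappa_i\asymp\varepsilon^2$.

Choose a constant $M_0$ with $\operatorname{tr}K\le M_0\varepsilon^2$. Since $\mu-r\omega=(1-r)\mu+\frac12r\operatorname{tr}K$, (7) shows that $\max(|\mu|,M_0\varepsilon^2)$ grows by a factor of at most $1+O(|\nu|^2+a^2)$ per pass. Thus $a\lesssim\varepsilon^2$.

Consequently this stage lasts until $t$ reaches $t_1\varepsilon^{-4}$, for some constant $t_1>0$. At that time $|\nu|\lesssim\varepsilon^3$.

*Second stage.* Measure $\kappa_i$ and $\mu$ in units of $\varepsilon^2$, and $t$ in units of $\varepsilon^{-4}$. On bounded intervals, (8) keeps $|\nu|\lesssim\varepsilon^3$, and (5)–(7) form an Euler scheme with step $\varepsilon^4$ and local error $O(\varepsilon^6)$ for

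$$\frac{d\kappa_i}{dt}=-\kappa_i^2(\kappa_i-\omega),\qquad\frac{d\mu}{dt}=-\frac\omega t,\qquad\omega=\mu-\tfrac12\sum_i\kappa_i .\tag{18}$$

The data at time $t_1$ lie in a compact subset of $\{\kappa_i>0\text{ for all }i\}$.

Suppose that the required conditions are never reached along some sequence of priors with $\varepsilon\to0$. Pass to a subsequence for which the data at $t_1$ converge. By Lemma 3 in Appendix A, the limiting solution of (18) satisfies the conditions $w>0$, $A>A_0$ and $|\delta|<\delta_0$ at some finite time, together with the condition on $A\delta$ if $k=2$.

These conditions are open and are unchanged by our choice of units, so they hold for the recursion when $\varepsilon$ is small. In the original units we then also have $w\asymp\varepsilon^2$, $t\asymp\varepsilon^{-4}$, $A=O(1)$ and $W\lesssim\varepsilon^6$, which gives the remaining conditions. This is a contradiction.

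*Conclusion.* Lemma 2 now gives $\kappa_i\sim w$ for all $i$, that is, $C_j\sim wB^{-1}$, with the stated rates. By Lemma 1, the mean of $x$ moves by $O(w^{3/2}|\nu|)$ per pass, which is summable. Since $\mu$, $\nu$ and $\sigma$ tend to zero, the iterates converge to a point mass on the ridge. □

## 4 Examples

### 4.1 A product of two parameters

Let $Y\sim\mathcal N(\theta_1\theta_2,1)$ be observed, with $Y\ne0$. This is the simplest form of the confounding between catchability and biomass. The ridge is a hyperbola, with tangent $T=(\theta_1,-\theta_2)$ and $|D^2\Psi[T,T]|=2|Y|$.

For narrow priors, Theorem 1 shows that the squared coefficient of variation of each parameter is asymptotic to $1/(2|Y|\sqrt j)$ under the full update. Under the product update it is asymptotic to $1/(Y^2j)$, by Proposition 1. The latter is the value that $j$ clones would give if the other parameter were known.

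### 4.2 A sum of squares

Let $Y\sim\mathcal N(\theta_0+\frac12\sum_{i=1}^k\theta_i^2,1)$, which is (4) with $y=Y-\theta_0$ and $B=I$. Table 1 lists the results.

**Table 1** Asymptotic variance of each of $\theta_1,\dots,\theta_k$ under the full update, for narrow priors

| Ridge dimension | $k=1$ | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|---|
| Variance | $j^{-1/2}$ | $\frac12(\log j/j)^{1/2}$ | $c\,j^{-2/5}$ | $c\,j^{-2/(k+2)}$ |

### 4.3 Saddle-shaped ridges

Replacing $(y,B)$ by $(-y,-B)$ leaves (4) unchanged and exchanges $p$ and $q$. If $p,q\ge3$ and $p\ne q$, the spectral radius of $BC_j$ therefore decays like $j^{-2/(p+2)}$ on one open set of priors and like $j^{-2/(q+2)}$ on another. In such a model the prior determines even the exponent.

## 5 Conclusion

Under moment matching, a vanishing variance is not evidence that a parameter is estimable. In the setting of Proposition 1, the product update even reproduces the $1/j$ rate, so the data cloning diagnostic cannot be carried over to it. In the settings of Theorems 1 and 2, the full update reveals the ridge through a slower rate. On convex paraboloids, that rate also identifies the dimension of the ridge.

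Our results assume Gaussian approximations with exact moments, and they cover narrow priors or the open sets in Theorem 2(b). For the full update on ridges of dimension at least two, we have treated only paraboloids. We do not know whether third-order terms in the shape of a general ridge change the exponents.

## Appendix A. The limiting differential equation

**Lemma 3** *Let $k\ge2$ and $\gamma=2/(k+2)$, and define $w$, $A$ and $\delta$ as in Sect. 3.3. Every solution of (18) with $\kappa_i(t_1)>0$ for all $i$ exists for all $t\ge t_1$, has $w>0$ eventually, and satisfies $A\to\infty$ and $\delta\to0$. If $k=2$, then $A\delta\to\frac14\mathbf 1$.*

*Proof* Primes denote derivatives in $t$. The function $F=\omega^2+\frac12\sum\kappa_i^2$ satisfies

$$F'=-2\omega^2/t-\sum_i\kappa_i^2(\kappa_i-\omega)^2 .$$

So $F$ is bounded, and $(1/\kappa_i)'=\kappa_i-\omega$ is bounded too. Hence the solution is global and $\kappa_i\gtrsim1/t$.

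Since $\int dt/t=\infty$, both $\omega$ and all $\kappa_i(\kappa_i-\omega)$ tend to zero along some sequence of times. As $F$ is monotone, $F\to0$. The differences $|1/\kappa_i-1/\kappa_l|$ do not increase, so $\kappa_i/\kappa_l\to1$.

Put $M=t\mu$ and $P=\sum1/\kappa_i$. Then

$$M'=\tfrac12\sum_i\kappa_i\ge\frac{k^2}{2P},\qquad P'=(k+2)M'-\frac{kM}{t}.$$

The first relation gives $M\to\infty$, so $w>0$ eventually. The second then gives $P\le(k+2)M+O(1)$, and so $M\gtrsim\sqrt t$.

Let $g=M/\sqrt t$, and suppose that $g_*=\liminf g$ is finite. Integrating the second relation and using $k\ge2$ gives

$$P/\sqrt t\le(k+2)g-2kg_*+o(1)\le(k+2)(g-g_*)+o(1).$$

For a small fixed $\lambda>0$ and large $t$, the inequality $g\le g_*+\lambda$ therefore implies

$$tg'\ge-\frac g2+\frac{k^2\sqrt t}{2P}\ge1 .$$

Then $g$ eventually stays above $g_*+\lambda$, a contradiction. Hence $A=\gamma^2g^2\to\infty$.

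The ratio $v=\kappa_1/\mu$ satisfies

$$tv'/v=-g^2v\big((1/\gamma+o(1))v-1\big)+1-(k/2+o(1))v .$$

For any fixed $\lambda>0$ and large $t$, the right side is at least $\gamma$ when $v\le\gamma-\lambda$, and at most $-1$ when $v\ge\gamma+\lambda$. Thus $v\to\gamma$, and so $\delta\to0$.

When $k=2$, (18) gives $tA'/A=\frac12\mathbf 1^\top\delta$ and

$$\delta_i'=(1+\delta_i)\Big(-w^2(1+\delta_i)(G\delta)_i+\frac{1-\frac12\mathbf 1^\top\delta}{2t}\Big).$$

For $X=A\delta$, this yields $X'=-w^2\big(G(X-\frac14\mathbf 1)+O(|\delta|(1+|X|))\big)$. Since $\delta\to0$ and $\int w^2\,dt=\infty$, we get $X\to\frac14\mathbf 1$. □
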